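# Superlogarithmic Memory Lower Bounds for Sequential Coding and Order Estimation of Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the memory needed to process, in one pass, $n$ symbols from a hidden Markov source (HMS) with $k$ states and $q$ symbols, where $k$ and $q$ are fixed. Let $d=k(k+q-2)$. Let $d'=(k-3)(k+q-6)$ if $q\ge3$, $k\ge4$, and $d'=\lfloor (k-7)/2\rfloor^2$ if $q=2$, $k\ge9$. For large $n$, every uniquely decodable sequential code with $M$ bits of memory and worst-case average redundancy $R$ is shown to satisfy $(M+\log n)(R+1)\ge c(\log n)^{d'/2}$. No computational assumption is made, and the worst source may depend on $n$. The bound already holds for the sources whose conditional entropies converge at a suitable fixed geometric rate. For this subclass and known $n$, we give a code with redundancy $(d/2)\log n+O(\log\log n)$ and memory $O((\log n)^{3d+1})$. Thus, when $d'\ge5$, the memory needed for logarithmic redundancy on the subclass is $(\log n)^{\Theta(d)}$, whereas $O(\log n)$ bits suffice for Markov sources. For $q\ge3$, $k\ge7$, we also give sources of low and high order which the Liu–Narayan estimator tells apart, but which no one-pass estimator tells apart with fewer than $c(\log n)^{d'/2-1}$ bits.**

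*Index Terms*—**Hidden Markov source, limited memory, sequential coding, minimax redundancy, order estimation, mixture distribution.**

## I. Introduction

Adaptive compressors for speech and text read their input once and retain a summary of it. For a Markov source, a fixed number of transition counts is an adequate summary. The Krichevsky–Trofimov code [15] is computed from these counts, so it stores $O(\log n)$ bits while encoding $n$ symbols, and its redundancy is $O(\log n)$ uniformly over the sources. This paper asks whether a hidden Markov source (HMS) admits a summary of comparable size.

Liu and Narayan [16] based an order estimator and a sequential code for the HMS on a Dirichlet mixture due to Csiszár. With $k$ states and $q$ symbols, the redundancy of this mixture is at most $(d/2)\log n+O(1)$ for all sources simultaneously, where $d=k(k+q-2)$. Gassiat and Boucheron [10] later removed the prior bound on the order. The mixture is a sum over hidden paths, and can be evaluated by grouping the paths into polynomially many types [16, Appendix B]. Han, Jiang, and Wu [12] give a dynamic program of this kind and use it for optimal prediction. These procedures keep either the entire past or a table of polynomial size.

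Inference with limited memory was studied by Hellman and Cover [13]; see [3] for a survey. Meron and Feder [17] treat finite-memory universal prediction against constant and Markov predictors. For hidden Markov models, Sharan *et al.* [20] study prediction from a short window, and Feng and Meng [8] study the number of machine states needed to predict or generate a given process. Hardness results are commonly obtained by embedding noisy parities in an HMS [12], [18], [20], and memory lower bounds for noisy parities are known [9]. Such embeddings, however, need the size of the model to grow with $n$. For fixed $k$ and $q$, we know of no earlier lower bound on the memory of a universal code that grows faster than $\log n$.

The work closest to ours in method is that of Shamir [19], Steinhardt and Duchi [21], and Dagan and Shamir [6]. They show that finding one weak signal among $N$ nearly uncorrelated candidates forces a tradeoff between memory and sample size. In their examples, $N$ is large because the dimension is large. Our main observation is that the hidden Markov family, although of fixed dimension, contains of the order of $(\log n)^{d'/2}$ such candidates, all detectable from $n$ symbols. Here $d'$ is the number given in the abstract; for $q\ge3$, the ratio $d'/d$ tends to one as $k$ grows. The candidates differ appreciably only on rare words whose length is proportional to $\log n$. Two competing geometric tails in the reference source select that length.

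We draw two conclusions. First, for $q\ge3$ and $k\ge7$, an order estimator needs at least $c(\log n)^{d'/2-1}$ bits to match the estimator of [16] on these sources. Second, every code with worst-case average redundancy $O(\log n)$ needs that many bits whenever $d'\ge5$. This includes $(k,q)=(4,7)$, $(6,3)$, and $(13,2)$. The hard sources forget their past at a fixed geometric rate. We show that $O((\log n)^{3d+1})$ bits suffice to compress all such sources, so that on this class the exponent of $\log n$ is determined up to an absolute constant factor.

Section II contains the definitions and two general lemmas. In Section III we construct the sources and apply them to order estimation. Section IV gives the lower and upper bounds for compression, and Section V describes their limits. Two technical proofs are placed in the Appendix.

## II. Preliminaries

Let $\mathcal X$ be an alphabet of $q\ge2$ symbols. A $k$-state HMS is specified by a $k\times k$ transition matrix $A$, with a unique stationary distribution $\pi$, and a $k\times q$ emission matrix $B=\{b_{ux}\}$. Put $T_x=A\,\mathrm{diag}(b_{1x},\dots,b_{kx})$, and $T_y=T_{y_1}\cdots T_{y_l}$ for a string $y$ of length $l$. The stationary source assigns to $y$ the probability $\pi T_y\mathbf 1$. Its *order* is the least number of states with which it can be generated. A source with fewer than $k$ states is also a $k$-state source [16, Lemma 2.1].

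Write $H_j=H(X_{j+1}\mid \mathbf X_1^j)$ and $H_\infty=\lim_jH_j$. For $0<\delta\le1$, let $\mathcal F_\delta^k$ be the class of $k$-state sources with

$$H_j-H_\infty\le\delta^{-1}2^{-\delta j},\qquad j\ge0. \tag{2.1}$$

Such geometric convergence is classical for sources with positive parameters [4], [11].

Logarithms are to base 2, except for $\ln$. The positive constants $c,C$ may change from line to line. They depend only on $k$, $q$, $\delta$, and the order bound $k_0$ below. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $d_j=j(j+q-2)$, so that $d=d_k$. Let $Q_j$ be the mixture of $j$-state sources in which the initial state is uniform and the rows of $A$ and $B$ have independent Dirichlet$(1/2,\dots,1/2)$ priors. By [16, Lemma 3.4], for all large $n$, all $j$-state sources $P$, and all $\mathbf x_1^n$,

$$\log\frac{P(\mathbf x_1^n)}{Q_j(\mathbf x_1^n)}\le\frac{d_j}2\log n+C. \tag{2.2}$$

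The Liu–Narayan estimator with order bound $k_0$ is

$$\hat k_n=\max\Big\{2\le j\le k_0:\ \log\frac{Q_j(\mathbf x_1^n)}{Q_{j-1}(\mathbf x_1^n)}>\frac{d_j+5}2\log n\Big\}, \tag{2.3}$$

with $\hat k_n=1$ if there is no such $j$.

An *$M$-bit machine* has at most $2^M$ states and moves according to $z_t=F_t(z_{t-1},x_t)$. The maps $F_t$ are arbitrary and may depend on $t$ and $n$. They, and the initial state, may also depend on a random seed which is independent of the data and is not counted as memory. An *$M$-bit test* or *estimator* reports a function of the final state.

An *$M$-bit sequential code* is such a machine together with length increments $\ell_t(z_{t-1},x_t)\ge0$. For each seed, the total length $L=\sum_t\ell_t$ must satisfy Kraft's inequality on $\mathcal X^n$. This covers sequential probability assignments. It also covers uniquely decodable encoders that write on a write-only tape, with no restriction on the decoder. The average redundancy at $P$ is

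$$R(P)=E_P\big[L(\mathbf X_1^n)+\log P(\mathbf X_1^n)\big]\ge0.$$

Kraft's inequality gives the bound (cf. Barron [2])

$$P\{L(\mathbf X_1^n)+\log P(\mathbf X_1^n)<-t\}\le2^{-t}. \tag{2.4}$$

Our first lemma, proved in the Appendix, measures the overlap of two nearby sources. Let $W_\phi$ denote the $r$-state source on $p$ letters with parameter $\phi=(A,B)$.

*Lemma 2.1:* For $r\ge1$ and $p\ge2$, there are a closed cube $\Phi$ of strictly positive parameters, of full dimension $r(r+p-2)$, and a positive function $\Gamma$ on $\Phi^2$ with the following properties. Here $\Gamma_\phi=\Gamma(\phi,\phi)$, the string $y$ has length $l$, and the constants depend only on $r,p$.

a) $W_\phi(y)\le(2/p)^l$ and $1+c\le\Gamma_\phi\le2$.

b) $p^l\sum_yW_\phi(y)W_{\phi'}(y)\asymp\Gamma(\phi,\phi')^l$.

c) $\Gamma(\phi,\phi')\le(1-c|\phi-\phi'|^2)\sqrt{\Gamma_\phi\Gamma_{\phi'}}$.

d) For large $l$ and uniformly distributed $y$, all eigenvalues of the covariance matrices of $p^l\pi T_y$ and $p^lT_y\mathbf 1$ are $\asymp\Gamma_\phi^l$.

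The second lemma concerns independent samples from a general distribution. It is a variant of the bounds in [6], [19], [21]. Since our perturbations will be extremely weak, a bound on their covariance matrix is enough. The estimate for a single block follows the treatment of sub-Gaussian scores in [1].

*Lemma 2.2:* Let $\mu_0$ and $\mu_i=(1+h_i)\mu_0$, $1\le i\le N$, be distributions on a countable set. Assume that $|h_i|\le\zeta$, and that the covariance matrix of $h=(h_1,\dots,h_N)$ under $\mu_0$ has norm at most $v$. Suppose that

$$M\ge1,\qquad nv\ge1,\qquad 2Nv\le1,\qquad 2\zeta^2N^2M\le1.$$

If an $M$-bit test reads $n$ independent samples from $\mu_i$ and accepts with probability $\omega_i$, then

$$\frac1N\sum_{i=1}^N|\omega_i-\omega_0|\le C\Big(\frac{nvM}N\Big)^{1/3},$$

where $C$ is an absolute constant.

*Proof:* We may fix the seed. All expectations are under $\mu_0$. Put $b=\lfloor1/(Nv)\rfloor$ and $\sigma^2=bv$, so that $1/(2N)\le\sigma^2\le1/N$. Divide the input into $\lceil n/b\rceil$ blocks of $b$ samples, completing the last block with samples that the machine ignores.

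Consider a block $Y_1,\dots,Y_b$ and a given state at its beginning. The state at its end partitions the possible blocks into at most $2^M$ cells. For a cell $S$ of positive probability, put

$$\Delta_i(S)=\frac{\mu_i^b(S)}{\mu_0^b(S)}-1,\qquad t(S)=\ln\frac1{\mu_0^b(S)}.$$

We claim that

$$\sum_iE\Delta_i^2\le CM\sigma^2. \tag{2.5}$$

Write $\prod_j(1+h_i(Y_j))=1+G_i+G_i'$, where $G_i=\sum_jh_i(Y_j)$. Then $\Delta_i(S)=E[G_i+G_i'\mid S]$. With $v_i=Eh_i^2\le v$, orthogonality gives

$$E(G_i')^2=(1+v_i)^b-1-bv_i\le\sigma^4.$$

Hence $\sum_iE(G_i')^2\le\sigma^2$.

Next, let $\lambda=\sqrt M/\sigma$. For every unit vector $u$ we have $\lambda|u\cdot h|\le\sqrt{2M}\,N\zeta\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $Ee^{\lambda u\cdot G}\le e^M$. Take $u$ in the direction of $E[G\mid S]$ and apply Jensen's inequality on $S$ to obtain

$$\lambda\,|E[G\mid S]|\le M+t(S).$$

The probability that $t>M\ln2+z$ is at most $e^{-z}$, so $E(M+t)^2\le CM^2$. Therefore $E|E[G\mid S]|^2\le CM\sigma^2$, and (2.5) follows.

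Now record the states at the ends of all the blocks. The likelihood ratio of this record under $\mu_i$, relative to $\mu_0$, is $\Pi_i=\prod_j(1+\Delta_{ij})$, where $j$ indexes the blocks. Let $V_i$ be the sum over $j$ of the conditional variances of $\Delta_{ij}$ given the earlier states. By (2.5), for every record,

$$\frac1N\sum_iV_i\le\eta\triangleq CnvM/N.$$

We may assume that $\eta\le1$. Stop the product just before the running sum of conditional variances would exceed $\eta^{2/3}$. The stopped martingale has mean one and second moment at most $\exp(\eta^{2/3})\le1+2\eta^{2/3}$. Consequently,

$$|\omega_i-\omega_0|\le E(1-\Pi_i)^+\le\Pr\{V_i>\eta^{2/3}\}+\sqrt2\,\eta^{1/3}.$$

Averaging over $i$ and using Markov's inequality proves the lemma. □

## III. Order Estimation of an HMS with Limited Memory

From now on, set

$$(r,p)=\begin{cases}(k-3,\ q-1),&q\ge3,\\ (\lfloor(k-7)/2\rfloor,\ 2),&q=2,\end{cases}\qquad d'=r(r+p-2). \tag{3.1}$$

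We assume that $r\ge1$ in all the lower bounds.

A *word* is a nonempty string over $p$ letters. Each word is written in $\mathcal X$ and followed by a *delimiter*. If $q\ge3$, the letters are $p$ of the symbols and the delimiter is the remaining symbol, denoted by $\#$. If $q=2$, the two letters are written $00$ and $10$, and the delimiter is $110$. In both cases the delimiter can occur only at the end of a word.

A distribution on words with finite mean length defines a stationary source. Its output is a random suffix of a written word, chosen with length bias, followed by independent words.

Let $m=2\lfloor(\log n)/40\rfloor$. Let $\phi_1,\dots,\phi_N$ be the points of $\Phi$ on a cubic lattice of spacing $m^{-1/2}$, so that

$$N\asymp(\log n)^{d'/2}.$$

Given a *signal strength* $\kappa$ with $1\le\kappa\le N$, put

$$\epsilon=\Big(\frac{\kappa}{n2^m}\Big)^{1/2},\qquad s_i=\frac1{4\sqrt{\Gamma_{\phi_i}}}\in\Big[\frac16,\frac14\Big].$$

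Let $g_s(l)=(1-s)s^{l-1}$, $l\ge1$, be the geometric distribution, and let

$$w(l)=(1-16^{-m})\,g_{1/32}(l)+16^{-m}g_{1/2}(l). \tag{3.2}$$

The two terms in (3.2) are comparable at $l=m$. For a word $y$ of length $l$, define

$$\mu_0(y)=p^{-l}w(l),\qquad \nu_i(y)=g_{s_i}(l)W_{\phi_i}(y),\qquad \mu_i=(1-\epsilon)\mu_0+\epsilon\nu_i. \tag{3.3}$$

Let $P_0,\dots,P_N$ be the corresponding stationary sources, and put $h_i=\mu_i/\mu_0-1$.

*Lemma 3.1:* There is $\delta_0=\delta_0(q)>0$ such that the following hold for all large $n$.

a) All the $P_i$ belong to $\mathcal F_{\delta_0}^k$. If $q\ge3$, then $P_0$ has order at most 3.

b) $|h_i|\le C\epsilon16^m\le n^{-1/4}$.

c) Under $\mu_0$, the covariance matrix of $(h_1,\dots,h_N)$ has norm at most $C\kappa/n$, and $Eh_i^2\ge c\kappa/n$ for $i\ge1$.

*Proof:* For $q\ge3$, use one state for the delimiter, one for each term of (3.2), and $r$ states for $W_{\phi_i}$. The delimiter state chooses which of the three components produces the next word. After each letter, that component continues with probability $1/32$, $1/2$, or $s_i$, respectively, and otherwise returns to the delimiter state. This takes $r+3=k$ states, of which $P_0$ needs three. For $q=2$, replace each letter state by two successive states and the delimiter state by three. This takes $2r+7\le k$ states. All these chains are irreducible and aperiodic.

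A complete delimiter reveals the hidden state at its end. Thus $H_j-H_\infty$ is at most $\log q$ times the probability that $\mathbf X_1^j$ contains no complete delimiter. Each letter is followed by the delimiter with conditional probability at least $1/2$, so this probability is at most an absolute constant times $2^{-j/2}$. This proves a).

Put $f_i=\nu_i/\mu_0$, so that $h_i=\epsilon(f_i-1)$. By Lemma 2.1 a),

$$f_i(y)\le C\,\frac{(2s_i)^l}{16^{-m}2^{-l}}\le C16^m.$$

As $16^m\le n^{1/5}$ and $\kappa\le N$, part b) follows.

Let $\gamma_{ij}=\Gamma(\phi_i,\phi_j)/\sqrt{\Gamma_{\phi_i}\Gamma_{\phi_j}}\le1$. By Lemma 2.1 b) and the choice of $s_i$,

$$E_{\mu_0}[f_if_j]\asymp\sum_{l\ge1}\frac{16^{-l}\gamma_{ij}^l}{w(l)}\asymp\sum_{l\ge1}\gamma_{ij}^l\min\{2^l,\,16^m8^{-l}\}. \tag{3.4}$$

The minimum in (3.4) is at most $2^{m-|l-m|}$, with equality at $l=m$. Hence $Ef_i^2\asymp2^m$, which gives the lower bound in c). Separating the terms with $l<m/2$ and using Lemma 2.1 c), we also get

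$$0\le E_{\mu_0}[f_if_j]\le C2^{m/2}+C2^m\exp(-cm|\phi_i-\phi_j|^2).$$

The lattice has spacing $m^{-1/2}$, and $N\le2^{m/2}$ for large $n$. Every row of this symmetric matrix therefore has sum at most $C2^m$, and the same bound holds for its norm. The covariance matrix of $(f_i)$ is dominated by its second moment matrix. Multiplying by $\epsilon^2$ proves c). □

*Lemma 3.2:* For all large $n$, every $M$-bit test reading $\mathbf X_1^n$ satisfies

$$\frac1N\sum_{i=1}^N\big|P_i(\text{accept})-P_0(\text{accept})\big|\le C\Big(\frac{\kappa(M+\log n)}N\Big)^{1/3}.$$

*Proof:* We may assume that $M\le N$. By Lemma 3.1 b), the distributions of the initial suffix under $P_i$ and $P_0$ differ by $O(n^{-1/4})$ in total variation. At this negligible cost, we draw the suffix according to $P_0$ and make it part of the seed. The test can then be simulated by a machine that reads $n$ independent words. This machine stores the state of the test and the number of symbols read, and it stops updating when that number reaches $n$. It uses $M+O(\log n)$ bits. Apply Lemma 2.2 with $v=C\kappa/n$ and $\zeta=n^{-1/4}$. □

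The words that follow the first complete delimiter are independent with distribution $\mu_i$. Let $J$ be the number of these that are completed by time $n$. A written word has mean length at most 7, and its length has a uniformly exponential tail. Hence, uniformly in $i$ and $\kappa$,

$$P_i\{n/8\le J\le n\}\to1. \tag{3.5}$$

We can now compare the estimator (2.3) with estimators of limited memory.

*Proposition 3.3:* Let $q\ge3$ and $7\le k\le k_0$. Take $\kappa=C_1\log n$, where $C_1$ is a sufficiently large constant. For all large $n$, the source $P_0$ has order at most 3, each $P_i$ with $i\ge1$ has order at least $k-3$, and

$$P_0\{\hat k_n\le3\}\ge0.9,\qquad P_i\{\hat k_n\ge k-3\}\ge0.9\quad(1\le i\le N). \tag{3.6}$$

On the other hand, if an $M$-bit estimator $\tilde k$ satisfies $P_0\{\tilde k\le3\}\ge2/3$ and $P_i\{\tilde k>3\}\ge2/3$ for all $i\ge1$, then

$$M\ge c(\log n)^{d'/2-1}.$$

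*Proof:* The last assertion follows from Lemma 3.2, since $d'\ge16$ here. For $j\ge4$, (2.2) gives $Q_{j-1}\ge cn^{-d_{j-1}/2}P_0$. By Markov's inequality for $Q_j/P_0$, the $j$th inequality in (2.3) has $P_0$-probability at most $Cn^{-5/2}$. This proves the first part of (3.6).

Fix $i\ge1$. We shall construct an event that is likely under $P_i$ and very unlikely under every source with $r-1$ states. Put $l=m/2$ and $\Gamma=\Gamma_{\phi_i}$. For strings $y$ of $l$ letters, define the $r$-vectors

$$U(y)=p^l(\pi T_y)^{\mathsf T},\qquad U'(y)=p^lT_y\mathbf 1,$$

using the parameter $\phi_i$. With moments taken under the uniform distribution, let

$$\alpha=\Gamma^{l/2}\,\mathrm{Cov}(U)^{-1}(U-EU),\qquad \beta=\Gamma^{l/2}\,\mathrm{Cov}(U')^{-1}(U'-EU').$$

These vectors have mean zero. By Lemma 2.1 a) and d), their second moments are bounded, and $|\alpha|,|\beta|\le C2^l$. Since $W_{\phi_i}(yy')=p^{-m}U(y)\cdot U'(y')$, we have

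$$\sum_{y,y'}W_{\phi_i}(yy')\,\alpha(y)\beta(y')^{\mathsf T}=\Gamma^{m/2}I_r. \tag{3.7}$$

Let $Z$ be the sum of $\alpha(y)\beta(y')^{\mathsf T}$ over the words $yy'$ of length $m$ that lie between two delimiters in $\mathbf X_1^n$. Let $V$ be the sum of $|\alpha(y)|^2|\beta(y')|^2$ over the same words. Put

$$a=n\epsilon4^{-m}/16,\qquad V_0=C_2n32^{-m},$$

and define the event

$$\mathcal E=\{u^{\mathsf T}Zu\ge a\text{ for all unit vectors }u,\ \text{ and } V\le V_0\}.$$

The contribution of a word to $Z$ has mean zero under $\mu_0$. By (3.7), its mean under $\mu_i$ is $\epsilon g_{s_i}(m)\Gamma^{m/2}I_r$, and this scalar factor is at least $\epsilon4^{-m}$. Its mean squared norm is at most $Cw(m)\le C32^{-m}$, because $\mu_i\le2\mu_0$. By Kolmogorov's inequality, the first $n$ partial sums all lie within $a$ of their means, except with probability

$$Cn32^{-m}/a^2\le C/\kappa.$$

Together with (3.5) and Markov's inequality for $V$, this gives $P_i(\mathcal E)\ge0.95$ for large $n$, with $C_2$ a suitable constant independent of $C_1$.

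Now let $P'$ be any HMS with $r-1$ states and any initial distribution. Choose a unit vector $u$ orthogonal to the $r-1$ vectors

$$\sum_{y'}\beta(y')P'(y'\#\mid S_0=s),\qquad 1\le s\le r-1.$$

Call a time $t\le n-l-1$ *active* if $\mathbf X_1^t$ ends with $\#y$, where $y$ consists of $l$ letters. If $t$ is active and is followed by $y'\#$, where $y'$ also consists of $l$ letters, put $\xi_t=(u\cdot\alpha(y))(u\cdot\beta(y'))$. Otherwise put $\xi_t=0$. Then $\sum_t\xi_t=u^{\mathsf T}Zu$ and $\sum_t\xi_t^2\le V$.

By the choice of $u$, the variable $\xi_t$ has conditional mean zero given the states and symbols up to time $t$. If $t$ is active, all earlier $\xi$'s are determined by $\mathbf X_1^t$. Telescoping the product, we obtain

$$E_{P'}\prod_t(1+\lambda\xi_t)=1$$

for every $\lambda$. Take $\lambda=a/(2V_0)$. Then $|\lambda\xi_t|\le C\epsilon16^m\le1/2$, and so $\ln(1+\lambda\xi_t)\ge\lambda\xi_t-\lambda^2\xi_t^2$. It follows that

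$$P'(\mathcal E)\le\exp\Big(-\frac{a^2}{4V_0}\Big)=2^{-2c_3\kappa}, \tag{3.8}$$

where $c_3>0$ does not depend on $C_1$. In particular, $P_i$ has order at least $r=k-3$.

Averaging (3.8) gives $Q_{r-1}(\mathcal E)\le2^{-2c_3\kappa}$, whence

$$P_i\big(\mathcal E\cap\{Q_{r-1}>2^{-c_3\kappa}P_i\}\big)\le2^{-c_3\kappa}.$$

Using (2.2) once more, we see that with $P_i$-probability at least $0.9$,

$$\log Q_k-\log Q_{r-1}\ge c_3\kappa-C\log n.$$

For large $C_1$, this exceeds the sum of the thresholds in (2.3) over $r\le j\le k$. One of those thresholds is then exceeded, so $\hat k_n\ge r$. □

## IV. Sequential Data Compression of an HMS with Limited Memory

We now come to the main result, which applies to every sequential code, whether or not it is based on a mixture.

*Proposition 4.1:* Let $q\ge3$ and $k\ge4$, or $q=2$ and $k\ge9$. Let $d'$ be as in (3.1), and let $\delta\le\delta_0(q)$. There is $c>0$ such that, for all large $n$ and all $M$, every $M$-bit sequential code satisfies

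$$(M+\log n)\Big(1+\sup_{P\in\mathcal F_\delta^k}R(P)\Big)\ge c(\log n)^{d'/2}.$$

The same bound therefore holds when the supremum is over all $k$-state sources.

In the other direction, polylogarithmic memory is enough on $\mathcal F_\delta^k$ to recover the leading term of (2.2).

*Proposition 4.2:* For every $k\ge1$, $q\ge2$, and $0<\delta\le1$, and for all large $n$, there is a deterministic sequential code for $n$ symbols with $M=O((\log n)^{3d+1})$ and

$$\sup_{P\in\mathcal F_\delta^k}R(P)\le\frac d2\log n+O(\log\log n).$$

*Corollary 4.3:* Under the assumptions of Proposition 4.1, suppose that $d'\ge5$, and fix $K>d/2$. For large $n$, the least memory $M_n$ with which a sequential code attains redundancy at most $K\log n$ throughout $\mathcal F_\delta^k$ satisfies

$$\frac cK(\log n)^{d'/2-1}\le M_n\le C(\log n)^{3d+1}.$$

Since $d'\ge d/25$ in this range, $M_n=(\log n)^{\Theta(d)}$.

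Each proposition rests on one further lemma. We state both lemmas, then prove the propositions, and then return to the lemmas.

*Lemma 4.4:* There are constants $c_4>0$ and $\kappa_0$ such that, for all large $n$, all $\kappa_0\le\kappa\le N$, and all $i\ge1$,

$$P_i\Big\{\log\frac{P_i(\mathbf X_1^n)}{P_0(\mathbf X_1^n)}\ge c_4\kappa\Big\}\ge\frac34.$$

For the second lemma, parametrize the strictly positive $k$-state sources by $u\in\mathbb R^d$. The coordinates of $u$ are the natural logarithms of the ratios of the entries in each row of $A$ or $B$ to the last entry of that row. Write $P^u$ for the source, and put

$$\mathcal U=[-5\ln n,5\ln n]^d,\qquad j_n=\lceil\delta^{-1}\log(n/\delta)\rceil.$$

For a string $y$ of length $l\le j_n+1$, let $\psi_y(u)=\ln P^u(y_l\mid y_1^{l-1})$.

*Lemma 4.5:* For large $n$, the second derivatives of $\psi_y$ on $\mathcal U$ are $O(\log^4n)$. Moreover, there is a polynomial $\tilde\psi_y$, of degree $O(\log^3n)$ in each variable, with $|\psi_y-\tilde\psi_y|\le1/n$ on $\mathcal U$. Its coefficients in the Chebyshev basis of $\mathcal U$ are multiples of $n^{-2}$ and are $O(\log^2n)$. All these bounds are uniform in $y$.

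*Proof of Proposition 4.1:* Put $\kappa=c_5N/(M+\log n)$, where $c_5\le1$ is a small constant. If $\kappa$ is below any given constant, the assertion follows from $R\ge0$. We may therefore assume that $\kappa$ is large. Construct $P_0,\dots,P_N$ with this $\kappa$. The saving of the code relative to $P_0$ is

$$G(\mathbf x_1^n)=-\log P_0(\mathbf x_1^n)-L(\mathbf x_1^n).$$

We turn the code into a test with $M+O(\log n)$ bits. The test adds up the length increments, each rounded down to a multiple of $1/(2n)$, and rejects if the sum passes $n^2$. It also runs the forward recursion for $P_0$, rounding each coordinate to relative accuracy $n^{-2}$. All terms in this recursion are nonnegative, and its nonzero coordinates are at least $n^{-Cn}$. Hence $O(\log n)$ bits give $\log P_0(\mathbf x_1^n)$ to within $1/2$. The test accepts if its estimate of $G$ exceeds 6. On the common support of the $P_i$, it thus accepts whenever $G\ge7$ and rejects whenever $G\le5$.

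By (2.4), $P_0(\text{accept})\le1/32$. If $c_5$ is small enough, Lemma 3.2 provides an $i\ge1$ with $P_i(\text{accept})\le1/4$. For this $i$, Lemma 4.4 shows that with $P_i$-probability at least $1/2$,

$$L+\log P_i=\log\frac{P_i}{P_0}-G\ge c_4\kappa-7.$$

By (2.4), the negative part of $L+\log P_i$ has mean at most 2. Therefore

$$R(P_i)\ge\tfrac12(c_4\kappa-7)-2\ge\tfrac14c_4\kappa.$$

Since $P_i\in\mathcal F_{\delta_0}^k\subseteq\mathcal F_\delta^k$ and $N\asymp(\log n)^{d'/2}$, the proposition follows. □

The code for Proposition 4.2 stores a polynomial approximation to a log-likelihood. Huggins *et al.* [14] use this device for generalized linear models.

*Proof of Proposition 4.2:* Let $y(t)$ consist of the last $\min\{t,j_n+1\}$ symbols of $\mathbf x_1^t$. The machine stores the last $j_n$ symbols and the coefficients of

$$\Psi_t=\sum_{s\le t}\tilde\psi_{y(s)}.$$

By Lemma 4.5, there are $O((\log n)^{3d})$ coefficients, and each is held exactly in $O(\log n)$ bits.

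Let $\langle\cdot\rangle$ denote the uniform average over $\mathcal U$. The next symbol $x$ is assigned the probability

$$\tilde Q(x\mid\mathbf x_1^t)=\frac{\big\langle e^{\Psi_t(u)}P^u(x\mid\text{last }\min\{t,j_n\}\text{ symbols})\big\rangle}{\langle e^{\Psi_t(u)}\rangle}.$$

At $x=x_{t+1}$ this is at least $e^{-1/n}\langle e^{\Psi_{t+1}}\rangle/\langle e^{\Psi_t}\rangle$. Multiplying over $t$, we obtain

$$\tilde Q(\mathbf x_1^n)\ge e^{-2}\Big\langle\exp\sum_{t\le n}\psi_{y(t)}(u)\Big\rangle. \tag{4.1}$$

Let $P\in\mathcal F_\delta^k$ have parameters $A,B,\pi$. With $\eta=n^{-2}$, put

$$\bar\pi_s=(1-\eta)\pi_s+\eta/k,\qquad \bar A=(1-\eta)A+\eta\mathbf 1\bar\pi,\qquad \bar b_{sx}=(1-\eta)b_{sx}+\eta/q.$$

The parameter $\bar u$ of $(\bar A,\bar B)$ has coordinates of size at most $4\ln n+C$. The stationary distribution of $\bar A$ is

$$\eta\sum_{j\ge0}(1-\eta)^j\bar\pi A^j\ge(1-\eta)\pi.$$

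Hence $P^{\bar u}(y)\ge(1-\eta)^{2l+1}P(y)$ for strings of length $l$. The divergence of $P$ from $P^{\bar u}$ on blocks of length at most $j_n+1$ is thus $O(j_n\eta)$. By the chain rule, so is the conditional divergence of the last symbol of such a block. Also $H_{j_n}-H_\infty\le1/n$ by (2.1). Consequently,

$$-\frac1{\ln2}\,E_P\sum_{t\le n}\psi_{y(t)}(\bar u)\le\sum_{t\le n}H_{\min\{t-1,j_n\}}+O(nj_n\eta)\le H(\mathbf X_1^n)+O(1). \tag{4.2}$$

Finally, restrict the average in (4.1) to the cube with center $\bar u$ and half-width $n^{-1/2}(\log n)^{-2}$. Its relative volume costs $(d/2)\log n+O(\log\log n)$ bits. Apply Jensen's inequality on this cube and expand each $\psi_{y(t)}$ about $\bar u$. The linear terms average to zero. By Lemma 4.5, the remainders add up to $O(1)$. Combining this with (4.2) proves the proposition. □

*Proof of Lemma 4.4:* Cut $\mathbf X_1^n$ after its first and its last complete delimiter. Its probability factors into a term for the head, the probabilities of the $J$ full words $Y_1,\dots,Y_J$, and a term for the tail. The head meets at most two words. Its probability is therefore a sum of products of at most two word probabilities, divided by the mean length of a written word. The term for the tail is a sum of word probabilities. By Lemma 3.1 b),

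$$\ln\frac{P_i(\mathbf X_1^n)}{P_0(\mathbf X_1^n)}=\sum_{j\le J}\ln(1+h_i(Y_j))+O(n^{-1/4}).$$

For $|h|\le1/2$ we have $(1+h)\ln(1+h)\ge h+h^2/3$. By Lemma 3.1 c), each summand therefore has mean at least $c\kappa/n$ under $\mu_i$, and its variance is at most $C\kappa/n$. By Kolmogorov's inequality, the first $n$ partial sums stay within $c\kappa/16$ of their means, except with probability $C/\kappa$. The lemma now follows from (3.5). □

Lemma 4.5 is proved in the Appendix.

## V. Discussion

Recursive methods for hidden Markov models, such as the on-line EM algorithm [5], keep a number of registers that depends only on $k$ and $q$. Suppose that each register holds $O(\log n)$ bits and that $d'\ge5$. By Proposition 4.1, any code driven by such a method has worst-case redundancy at least of order $(\log n)^{d'/2-1}$, whatever its update rule. For six states and three symbols this is $(\log n)^{7/2}$, compared with $21\log n+O(1)$ for the mixture. Slow mixing is not the cause, since all our sources regenerate at a rate bounded away from zero.

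The lower bounds concern guarantees that are uniform over the sources, as (2.2) is. The hard sources depend on $n$ through transition probabilities that are polynomially small in $n$. We have not excluded a code of small memory whose redundancy, for each fixed source, is $(d/2)\log n$ plus a constant depending on that source.

Three questions remain open. The exponents $d'/2-1$ and $3d+1$ in Corollary 4.3 differ by a factor that approaches six for $q\ge3$ and large $k$, and we do not know the correct constant. Proposition 4.2 uses (2.1), and we have not shown that polylogarithmic memory suffices for all $k$-state sources. Finally, our construction gives no superlogarithmic bound for two or three states, or for binary sources with fewer than thirteen.

## Appendix

### A. Proof of Lemma 2.1

Choose a strictly positive parameter $\phi^\circ$ such that $A$ is invertible, all emission probabilities are below $2/p$, and $b_{11},\dots,b_{r1}$ are distinct and exceed $1/p$. Let $\Phi$ be a sufficiently small cube about $\phi^\circ$. Primed matrices refer to $\phi'$.

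The map $Z\mapsto\sum_xT_xZT_x'^{\mathsf T}$ on $r\times r$ matrices has strictly positive coefficients. Let $\rho(\phi,\phi')$ be its Perron root, and let $Z$ be its Perron eigenmatrix, normalized so that its entries sum to one. Both depend continuously on $(\phi,\phi')$. Put $\Gamma=p\rho$. Part b) follows from the Perron–Frobenius theorem.

The first bound in a) is immediate, and with b) it gives $1\le\Gamma_\phi\le2$. If $\Gamma_\phi=1$, the likelihood ratios of $W_\phi$ with respect to the uniform IID source are bounded in $L^2$, so $W_\phi$ is absolutely continuous with respect to that source. This is impossible, since letter 1 has limiting frequency above $1/p$ under $W_\phi$. Compactness now gives a).

Let $Y$ and $\Lambda$ be the normalized Perron eigenmatrices of

$$Y\mapsto\sum_xT_xYT_x^{\mathsf T}\qquad\text{and}\qquad\Lambda\mapsto\sum_xT_x^{\mathsf T}\Lambda T_x.$$

They are limits of normalized iterates of the identity, and hence positive semidefinite. The kernel of $\Lambda$ is invariant under every $T_x$, and that of $Y$ under every $T_x^{\mathsf T}$. The algebra generated by the $T_x$ contains $A=\sum_xT_x$ and $D=A^{-1}T_1=\mathrm{diag}(b_{s1})$. Since the $b_{s1}$ are distinct and $A$ is positive, this is the full matrix algebra. Thus $Y$ and $\Lambda$ are positive definite, uniformly on $\Phi$.

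The second moment matrices of the two vectors in d), divided by $\Gamma_\phi^l$, converge uniformly to positive multiples of $\Lambda$ and $Y$. Their means are $\pi$ and $\mathbf 1$. As $\Gamma_\phi\ge1+c$, part d) follows.

For c), we make quantitative a standard uniqueness argument from the theory of finitely correlated states (cf. [7]). Put

$$K=ZY'^{-1},\qquad \|K\|^2=\mathrm{tr}(\Lambda KY'K^{\mathsf T}),\qquad \gamma=\frac{\Gamma(\phi,\phi')}{\sqrt{\Gamma_\phi\Gamma_{\phi'}}}.$$

Expanding the square and using the three eigenvalue equations, we find that

$$\sum_x\bigg\|\frac{T_xK}{\sqrt{\rho(\phi,\phi)}}-\frac{KT_x'}{\sqrt{\rho(\phi',\phi')}}\bigg\|^2=2(1-\gamma)\|K\|^2. \tag{A.1}$$

When $\phi=\phi'$ we have $K=I$, so $K$ is close to $I$ throughout $\Phi^2$. With $\tau=\sqrt{1-\gamma}$, (A.1) gives $T_xK=aKT_x'+O(\tau)$ for a scalar $a$ independent of $x$.

Summing over $x$ yields $AK=aKA'+O(\tau)$. Multiplying by $\pi$ on the left and by $\mathbf 1$ on the right shows that $a=1+O(\tau)$. Hence

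$$ADK=KA'D'+O(\tau)=AKD'+O(\tau),$$

so that $DK=KD'+O(\tau)$. The off-diagonal entries of $K$ are therefore $O(\tau)$. Also $(A-I)K\mathbf 1=O(\tau)$, so $K\mathbf 1$ is within $O(\tau)$ of a constant vector. Thus $K$ is within $O(\tau)$ of a scalar matrix near $I$. It follows that $T_x=T_x'+O(\tau)$ for every $x$, and hence $|\phi-\phi'|\le C\tau$. This is c). □

### B. Proof of Lemma 4.5

We continue the conditional probabilities to complex parameters, as Han and Marcus [11] do. The window is finite here, so no contraction property is needed.

By the Markov chain tree theorem, $\pi_s$ is proportional to a sum of products of $k-1$ entries of $A$. Hence, for strings of length at most $j_n+1$, the probability $P^u(y)$ is a ratio of two sums of products, each product having at most $K_n=2j_n+k+1$ entries of $A$ and $B$ as factors.

Let $\sigma=1/(4K_n)$, and let each coordinate of $u$ have imaginary part at most $\sigma$ in absolute value. Every entry of $A$ or $B$ then has argument at most $2\sigma$ in absolute value. Its modulus is between 1 and $1/\cos\sigma$ times its value at $\mathrm{Re}\,u$. Each of the two sums therefore has argument at most $1/2$ in absolute value, and modulus within a factor 2 of its value at $\mathrm{Re}\,u$.

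It follows that $\psi_y$ is holomorphic in this region, and that $|\psi_y|=O(\log^2n)$ when $\mathrm{Re}\,u\in2\mathcal U$. Cauchy's estimate bounds the second derivatives on $\mathcal U$ by $O(\sigma^{-2}\log^2n)=O(\log^4n)$.

The same region contains the product of the Bernstein ellipses with parameter $\varrho=1+\sigma/(5\ln n)$ about the sides of $\mathcal U$. A function that is holomorphic and bounded by $S$ inside such an ellipse has $j$th Chebyshev coefficient at most $2S\varrho^{-j}$ in absolute value [22, Theorem 8.1]. Applying this in each variable, we see that the coefficient of $\psi_y$ with index $(i_1,\dots,i_d)$ is

$$O\big(\varrho^{-(i_1+\dots+i_d)}\log^2n\big).$$

Since $\varrho-1\asymp(\log n)^{-2}$, truncation at degree $C\log^3n$ in each variable leaves an error of at most $1/(2n)$. Rounding the $O((\log n)^{3d})$ remaining coefficients to multiples of $n^{-2}$ adds at most $1/(2n)$ for large $n$. □
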